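\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\Tor}{\mathbb T}
\newcommand{\ex}{\mathrm e}
\newcommand{\Id}{\mathbf 1}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fh}{\mathfrak h}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[How fine must the mesh be for a Riccati feedback?]{How fine must the mesh be for a Riccati feedback? An exponential threshold for reaction-diffusion equations unstable away from the actuators}
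\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Riccati feedback is computed with piecewise linear finite elements of size~$h$ and then applied to a reaction-diffusion equation in the unit cube, in dimension $d\le3$. The reaction coefficient has Lipschitz norm of order~$R\gg1$, and polynomially many actuators are distributed in a subcube~$\omega$. The feedback is stabilizing if $h\le\ex^{-C\sqrt R}$, also for time-dependent coefficients. If the reaction damps at a rate of order~$R$ outside~$\omega$, then $h\le cR^{-1/2}$ is enough for the natural control weight.

The main result is that the exponential cannot be avoided when a time-independent reaction amplifies at a rate of order~$R$ somewhere away from~$\omega$. For every quasi-uniform mesh with $\ex^{-c\sqrt R}\le h\le R^{-1}$, the feedback fails to stabilize the model obtained by inserting one node there. In the same range of~$h$ it fails for the partial differential equation itself, on meshes exponentially refined near the actuators and, in one dimension with constant reaction and nodal measurements, on uniform meshes with one node missing.
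\end{abstract}

\maketitle

\section{Introduction}
The system to be stabilized is
\begin{equation}\label{sys}
\tfrac{\partial}{\partial t}y-\Delta y+ay=Bu\coloneqq\textstyle\sum\limits_{j=1}^Mu_j(t)\Phi_j,\qquad \tfrac{\partial y}{\partial\mathbf n}\big|_{\partial\Omega}=0,\qquad y(0)=y_0,
\end{equation}
in $\Omega=(0,1)^d$, with $d\in\{1,2,3\}$. The actuators~$\Phi_j$ are normalized indicator functions of small cubes, evenly distributed in a cube $\omega\subseteq\Omega$. Their number lies between a large multiple of~$R^{d/2}$ and~$R^d$, where $R$ is a large parameter bounding the real coefficient $a=a(x,t)$,
\begin{equation}\label{coef}
|a|\le R,\qquad|\nabla a|\le R,\qquad|\tfrac{\partial}{\partial t}a|\le R^{3/2}.
\end{equation}
Large values of~$R$ arise in two ways. An equation with diffusion coefficient~$\nu$ and reaction~$\alpha(x)$ takes the form~\eqref{sys} after a change of time scale, with $a=\nu^{-1}\alpha$. Asking for a decay rate~$\overline\mu$ amounts to replacing~$a$ by $a-\overline\mu$.

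Let $H=L^2(\Omega)$, with norm~$\|\cdot\|$ and scalar product~$(\cdot,\cdot)$, let $V=H^1(\Omega)$, and put
\[
\fa(y,v)\coloneqq(\nabla y,\nabla v)+(ay,v).
\]
For a closed subspace $W\subseteq V$, let $P_W$ be the orthogonal projection in~$H$ onto the closure of~$W$, and let $L_W$ be the self-adjoint operator defined by~$\fa$ on~$W$. We write $L=L_V$. For the space~$V_h$ of continuous piecewise linear functions on a simplicial mesh of size~$h$ we write $P_h$ and~$L_h$. The nodal interpolation onto~$V_h$ is denoted by~$I_h$.

In practice the feedback is designed for the Galerkin model. Given $\beta>0$, the symmetric operator $\Pi_h(t_0)$ on~$V_h$ is defined by
\begin{equation}\label{cost}
(\Pi_h(t_0)v,v)=\min\Bigl\{\int_{t_0}^{\infty}\bigl(\|y\|^2+\beta|u|^2\bigr)\dd t\;\Bigm|\;\dot y+L_hy=P_hBu,\ y(t_0)=v\Bigr\}.
\end{equation}
If the cost is finite, the optimal control is $u=K_hy$, where
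\begin{equation}\label{ric}
\dot\Pi_h-L_h\Pi_h-\Pi_hL_h-\beta^{-1}\Pi_hP_hBB^*\Pi_h+\Id=0,\qquad K_h\coloneqq-\beta^{-1}B^*\Pi_h.
\end{equation}
A gain $K\colon V_h\to\R^M$, such as~$K_h$, is then used on a larger space $W\supset V_h$,
\begin{equation}\label{loop}
\dot y+L_Wy=P_WBKJy,\qquad J\in\{P_h,I_h\}.
\end{equation}
The case $W=V$ is equation~\eqref{sys}. We call the feedback stabilizing on~$W$ if there are $\varrho,\mu>0$ such that the solutions of~\eqref{loop} satisfy $\|y(t)\|\le\varrho\ex^{-\mu(t-t_0)}\|y(t_0)\|$ for all $t\ge t_0\ge0$.

Rodrigues~\cite{Rod} compares Riccati feedbacks with the explicit oblique projection feedbacks of~\cite{KR}. The explicit feedbacks are built on actuators spread over~$\Omega$. Riccati feedbacks can work with actuators in any subdomain, but they are costly to compute. To lower the cost, \cite{Rod} solves the Riccati equation on a coarse mesh and runs~\eqref{loop} on refined meshes, with $J=I_h$. How fine the coarse mesh has to be is left open in~\cite[sect.~6.3]{Rod}.

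We answer this question for the spatial mesh, for shape-regular meshes which may be mildly graded. The Galerkin matrices and the Riccati solution are taken to be exact. The answer depends on whether the actuators cover the region where the reaction is destabilizing.

\begin{enumerate}
\item The feedback stabilizes~\eqref{sys} if $h\le\ex^{-C\sqrt R}$ and $|\log\beta|\le\sqrt R$. If $a$ is positive and of order~$R$ outside~$\omega$, or if $\omega=\Omega$, then $h\le cR^{-1/2}$ is enough for $\beta=R^{-2}$. See Theorem~\ref{T:fine}.
\item Let $a$ be independent of time, and negative of order~$R$ at an interior point~$x_*$ away from~$\omega$. Take any quasi-uniform mesh with $\ex^{-c\sqrt R}\le h\le R^{-1}$, and let $|\log\beta|\le\sqrt R$. Then $K_h$ exists and stabilizes the model it was designed for. After \emph{one} node is inserted near~$x_*$, the closed loop has a mode growing at a rate close to~$|a(x_*)|$, or faster. The same mode growth occurs for~\eqref{sys} itself if the mesh has size~$h$ near~$x_*$ and is exponentially fine near~$\omega$. See Corollary~\ref{C:ric}.
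\item The failure is shared by every linear state feedback whose gain and overshoot are at most~$\ex^\Gamma$, with $\Gamma\ge\sqrt R$, as long as $\ex^{-cR/\Gamma}\le h\le R^{-1}$. See Theorem~\ref{T:main}.
\item For $d=1$, $a=-R$, and $J=I_h$, the Riccati feedback fails for~\eqref{sys} on a uniform mesh, aligned with the actuators, from which one node away from~$\omega$ and~$\partial\Omega$ has been removed. The range of~$h$ is as in~(2). See Theorem~\ref{T:1d}.
\end{enumerate}

In terms of a small diffusion coefficient, with a fixed reaction which is destabilizing somewhere outside~$\overline\omega$, the mesh size below which the procedure always works lies between $\ex^{-C/\sqrt\nu}$ and~$\ex^{-c/\sqrt\nu}$; see Theorem~\ref{T:dich}. The unstable eigenfunctions oscillate on the scale~$\sqrt\nu$. Resolving them to any fixed algebraic accuracy in~$\nu$ is therefore not sufficient.

The lower bound rests on the following observation. Two models which agree near the actuators have almost the same transfer function far to the right in the complex plane. If one feedback stabilizes both, then the quotient of the two return difference determinants has its zeros and poles in the right half-plane only at open-loop eigenvalues. Its logarithm can thus be continued from the far right up to the unstable spectrum. We deduce that the unstable spectra of two nested models must be exponentially close. A single node, however, moves them by a power of~$h$.

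The approximation theory of parabolic Riccati equations is well developed. We refer to Banks and Kunisch~\cite{BK}, Kroller and Kunisch~\cite{KK}, Lasiecka and Triggiani~\cite{LT}, and, for recent results covering nonconforming schemes, Badra and Raymond~\cite{BR}. For a fixed equation, this theory gives convergence of the gains and stability for all sufficiently small~$h$. Our sufficient conditions are quantitative versions of such perturbation results. We are not aware of an earlier necessary condition of matching order.

Quantitative bounds for continuous Riccati feedbacks are derived from observability by Xiang, Xiao, and Zhang~\cite{XXZ}. For the discrete ones we use a Carleman estimate in the manner of Fursikov and Imanuvilov~\cite{FI}. Discrete Carleman estimates go back to Boyer, Hubert, and Le Rousseau~\cite{BHL} for finite differences, and L\"u and Wang~\cite{LW} transfer continuous estimates to schemes on nonuniform meshes. We include a short proof of the version we need, in order to track~$R$ and the number of actuators, and we claim no novelty for this step.

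It is known from model problems that localized control of an extended unstable system produces exponentially large gains and transients, and severe numerical sensitivity; see Grigoriev and Handel~\cite{GH} and Lauga and Bewley~\cite{LB}. A large gain makes the perturbation argument inconclusive, but it does not show that a given discretization error is destabilizing. Our argument is related in spirit to the Bode type constraints of~\cite{FL}. Its classical ingredients are the Weinstein--Aronszajn determinant~\cite[sect.~IV.6]{Kato} and Krein's spectral shift function~\cite[ch.~8]{Yaf}.

\bigskip\noindent
{\em Contents.} Section~\ref{S:stab} bounds the discrete Riccati feedback and gives the sufficient conditions. Section~\ref{S:fail} proves the loss of stability. Section~\ref{S:thr} determines the mesh threshold and treats the one-dimensional example. Sections~\ref{S:rem} and~\ref{S:concl} contain remarks and open questions.

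\section{Stabilizability by feedbacks computed on a mesh}\label{S:stab}

\subsection{Assumptions}
We fix an open cube $\omega\subseteq\Omega$ and numbers $r\in(0,1]$, $\varepsilon\in(0,\frac13]$, $\rho>0$, and $\kappa\ge\kappa_d$, with $\kappa_d$ as in Remark~\ref{R:mesh}. The letters $c$ and~$C$ denote positive constants which depend only on these data and on~$d$, and which may change from line to line. ``Large~$R$'' means $R\ge C$.

\begin{assumption}\label{A:coef}
The coefficient $a$ is Lipschitz on $\Omega\times(0,\infty)$ and satisfies~\eqref{coef}.
\end{assumption}

\begin{assumption}\label{A:act}
The cube $\omega$ is divided into $M=m^d$ congruent cubes~$Q_j$, where $C_0\sqrt R\le m\le R$. The actuator $\Phi_j$ is the indicator function, normalized in~$H$, of the cube~$\omega_j$ concentric with~$Q_j$ and smaller by the factor~$r$.
\end{assumption}

\begin{assumption}\label{A:mesh}
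The mesh is a conforming partition of~$\overline\Omega$ into simplices~$T$, of diameters~$h_T$, and $h=\max h_T$. There is a function $\fh$ with $|\nabla\fh|\le\delta_0$ such that
\[
h_T\le\fh(x)\le\kappa\operatorname{inradius}(T)\qquad\text{for all }T\text{ and all }x\in T.
\]
\end{assumption}

The constant $\delta_0\le\frac16$ depends only on~$d$ and is fixed in Lemma~\ref{L:weight}. The constant~$C_0$ is fixed in Lemmas~\ref{L:obs} and~\ref{L:ric}. Replacing $\fh$ by $\min\{\fh,h\}$, we may suppose $\fh\le h$. The mesh is called quasi-uniform if $\fh$ can be taken constant. For $\omega=\Omega$ the actuators are placed as in~\cite{KR,Rod}.

\begin{remark}\label{R:mesh}
There is $\kappa_d\ge4$ such that every $\fh\colon\overline\Omega\to(0,1)$ with $|\nabla\fh|\le\delta_0$ corresponds to a mesh as above. Indeed, take the maximal dyadic cubes~$Q$ with $\operatorname{diam}Q\le\min_Q\fh$. Then $\fh<3\operatorname{diam}Q$ on~$Q$, so touching cubes differ in size by a factor at most~$2$. Triangulate their faces in order of increasing dimension, by coning from the centers. Only finitely many shapes occur.
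\end{remark}

The operator $B$ is an isometry. The Poincar\'e inequality gives, with $C_P=C_P(d,r)$,
\begin{equation}\label{poinc}
\|v\|_{L^2(Q_j)}^2\le C_P\bigl(|(v,\Phi_j)|^2+m^{-2}\|\nabla v\|_{L^2(Q_j)}^2\bigr).
\end{equation}
We use the usual inverse inequalities, the C\'ea and Aubin--Nitsche lemmas, and the estimate
\begin{equation}\label{interp}
\|v-I_hv\|_{L^2(T)}+h_T\|\nabla(v-I_hv)\|_{L^2(T)}\le Ch_T^2\|D^2v\|_{L^2(T)},
\end{equation}
which holds for $d\le3$; see~\cite{BS}. By cosine expansion, $\|D^2v\|=\|\Delta v\|$ on the domain of~$L$.

System~\eqref{loop} is well posed in~$H$ also when $W=V$ and $J=I_h$. Indeed, $I_h$ is bounded on the domain of $(\Id-\Delta)^{7/8}$. For bounded $K(t)$, the singular Gronwall lemma~\cite[ch.~7]{Henry} gives an evolution family with uniform exponential growth, and $(t-t_0)^{7/8}\|I_hy(t)\|$ stays bounded as $t\downarrow t_0$.

\subsection{Weighted estimates}
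Let $\Tor=(\R/2\mathbb Z)^d$. By reflection, a mesh of~$\Omega$ defines a mesh of~$\Tor$. The next lemma holds, with the same proof, on~$\Omega$ and on~$\Tor$. The argument is classical; compare~\cite{CT,EJ}.

\begin{lemma}\label{L:weight}
Let Assumption~\ref{A:mesh} hold, and let $\psi>0$ satisfy $|\nabla\log\psi|\le\tau$, with $\tau h\le\delta_0/2$. Then, for $v\in H^2$,
\begin{equation}\label{w1}
\|\psi\nabla(v-P_hv)\|+h^{-1}\|\psi(v-P_hv)\|\le Ch\|\psi D^2v\|,
\end{equation}
and, for $v\in V_h$,
\begin{equation}\label{w2}
\|\psi^{-1}P_h(\psi^2v)\|\le3\|\psi v\|,\qquad\re(\nabla v,\nabla P_h(\psi^2v))\ge\tfrac12\|\psi\nabla v\|^2-C\tau^2\|\psi v\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi>0$ be any continuous weight with $\max_T\phi\le(1+\delta)\min_T\phi$ for all~$T$, where $\delta\le1$. On a simplex with vertices~$x_i$ and barycentric coordinates~$b_i$ we have, for $v\in V_h$,
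\begin{equation}\label{super}
e_\phi\coloneqq\phi^2v-I_h(\phi^2v)=\textstyle\sum_i(\phi^2-\phi^2(x_i))v(x_i)b_i.
\end{equation}
Hence $\|\phi^{-1}e_\phi\|\le C_d\delta\|\phi v\|$, where $C_d\ge1$ depends only on~$d$. If $v=P_hf$, then $\|\phi v\|^2=(v,e_\phi)+(f,\phi^2v-e_\phi)$. Therefore $\|\phi P_hf\|\le3\|\phi f\|$ when $C_d\delta\le\frac12$.

Set $\delta_0=(6C_d)^{-1}$. Then $\delta=3\delta_0$ serves for the weights $\psi^{\pm1}$ and~$\psi^{\pm1}\fh^{-1}$. This gives the first inequality in~\eqref{w2} and, with the inverse inequality,
\begin{equation}\label{w3}
\|\psi^{\pm1}\nabla P_hf\|+\|\psi^{\pm1}\fh^{-1}P_hf\|\le C\|\psi^{\pm1}\fh^{-1}f\|.
\end{equation}
Estimate~\eqref{w1} follows from~\eqref{w3} and~\eqref{interp}, because $v-P_hv=(\Id-P_h)(v-I_hv)$. Finally, \eqref{super} gives $\|\psi^{-1}\fh^{-1}e_\psi\|+\|\psi^{-1}\nabla e_\psi\|\le C\tau\|\psi v\|$. Since $P_h(\psi^2v)=\psi^2v-e_\psi+P_he_\psi$, we get $\|\psi^{-1}(\nabla P_h(\psi^2v)-\psi^2\nabla v)\|\le C\tau\|\psi v\|$. Young's inequality completes the proof.
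\end{proof}

In the next lemma, and in the proof of Lemma~\ref{L:obs}, norms of functions of $(x,t)$ are taken in $L^2(\Tor\times(0,t_1))$, and $\|\cdot\|_\omega$ is the norm of $L^2(\omega\times(0,t_1))$.

\begin{lemma}\label{L:carl}
There are $\varphi\in C^\infty(\Tor)$ and $\epsilon_0\in(0,1)$ with the following property. Let $t_1>0$, $\tau\ge C$, and $\psi=\ex^{\tau\varphi}$. Let $q$ be real, with $|q|+|\nabla q|\le\epsilon_0\tau^2$ and $|\partial_tq|\le\epsilon_0\tau^3$. Then every $z\in C^1([0,t_1],H^2(\Tor))$ vanishing at $t=0$ and $t=t_1$ satisfies
\[
\|\psi z\|\le C\tau^{-3/2}\|\psi(\partial_t-\Delta+q)z\|+C\|\psi z\|_\omega.
\]
\end{lemma}
\begin{proof}
As in~\cite{FI}, take a smooth $\varphi_0$ on~$\Tor$ with all its critical points in~$\omega$. It is obtained by composing a Morse function with a diffeomorphism. Put $\varphi=\ex^{\lambda\varphi_0}$ and $\mu=\lambda\varphi\|\varphi_0''\|_\infty$, so that $\varphi''\ge-\mu\Id$. Fix $\lambda$ so large that
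\[
g\coloneqq\varphi''(\nabla\varphi,\nabla\varphi)-\mu|\nabla\varphi|^2\ge\lambda^3\varphi^3|\nabla\varphi_0|^2\bigl(\lambda|\nabla\varphi_0|^2-2\|\varphi_0''\|_\infty\bigr)
\]
is positive on $\Tor\setminus\omega$. With $w=\psi z$ we have $\psi(\partial_t-\Delta+q)z=Sw+Nw$, where
\[
S=-\Delta+q-\tau^2|\nabla\varphi|^2,\qquad N=\partial_t+2\tau\nabla\varphi\cdot\nabla+\tau\Delta\varphi.
\]
Integration by parts gives
\begin{align*}
2(Sw,Nw)&=\iint4\tau\varphi''(\nabla w,\nabla w)+\bigl(4\tau^3\varphi''(\nabla\varphi,\nabla\varphi)-\tau\Delta^2\varphi-\partial_tq-2\tau\nabla\varphi\cdot\nabla q\bigr)w^2,\\
(Sw,\mu w)&=\iint\mu|\nabla w|^2+\bigl(\mu q-\tau^2\mu|\nabla\varphi|^2-\tfrac12\Delta\mu\bigr)w^2.
\end{align*}
Since $\|Sw\|^2\ge4\tau(Sw,\mu w)-4\tau^2\|\mu w\|^2$, it follows that
\[
\|Sw+Nw\|^2\ge\iint\bigl(4\tau^3g-C\epsilon_0\tau^3-C\tau^2\bigr)w^2,
\]
with $C$ depending only on~$\varphi$ and~$\mu$. Take $\epsilon_0$ small and $\tau$ large.
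\end{proof}

\subsection{The size of the discrete Riccati feedback}

\begin{lemma}\label{L:obs}
Let Assumptions~\ref{A:coef}--\ref{A:mesh} hold, with $R$ large and $h\le R^{-1}$. There is $t_1=CR^{-1/2}$ such that every solution of $\dot p+L_hp=0$ satisfies
\[
\|p(t_1)\|\le\ex^{C\sqrt R}\|B^*p\|_{L^2(0,t_1)}+\tfrac12\|p(0)\|.
\]
\end{lemma}
\begin{proof}
Extend $a$ and~$p$ evenly to~$\Tor$. Then $p$ solves the Galerkin equation for the reflected mesh. For a constant $\ell\ge4$ to be chosen, put
\[
\tau=\sqrt{32R/\epsilon_0},\qquad\psi=\ex^{\tau\varphi},\qquad t_1=\ell/\tau,\qquad\chi(t)=\tfrac{\epsilon_0\ell\tau}{2\pi}\sin(\pi t/t_1),
\]
and let $q=a-\dot\chi$, $z=(\ex^\chi-1)p$, and $f=\dot\chi p$. Then $q$ is as in Lemma~\ref{L:carl}, $z$ vanishes at both ends of $[0,t_1]$, and
\[
(\dot z,v)+(\nabla z,\nabla v)+(qz,v)=(f,v)\qquad\text{for all }v\in V_h.
\]
Let $X=\|\psi z\|+\|\psi f\|$. Lemma~\ref{L:weight} applies to~$\psi^{\pm1}$, because $\tau h\le CR^{-1/2}$. Taking $v=P_h(\psi^2z)$ and integrating in time, we get from~\eqref{w2} that
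\begin{equation}\label{grad}
\|\psi\nabla z\|\le C\tau X.
\end{equation}
Consider the residual $\mathfrak r=(\partial_t-\Delta+q)z-f$. Since $\dot z$ and~$f$ take values in~$V_h$, estimates~\eqref{w1} and~\eqref{grad} give, for $v\in L^2((0,t_1),H^2(\Tor))$,
\[
|\langle\mathfrak r,v\rangle|=|(\nabla z,\nabla(v-P_hv))+(qz,v-P_hv)|\le Ch\tau X\|\psi^{-1}D^2v\|.
\]

Let a subscript $\delta$ denote convolution in~$x$ with an even mollifier of radius $\delta/\tau$, where $\delta\le1$. Over this distance $\psi$ changes by a bounded factor. Hence
\[
\|\psi(z-z_\delta)\|\le C\delta X,\qquad\|\psi\mathfrak r_\delta\|\le Ch\tau^3\delta^{-2}X,\qquad\|\psi(qz_\delta-(qz)_\delta)\|+\|\psi f_\delta\|\le C\tau X,
\]
where the second bound follows by duality. If $m\ge\tau$, then $\psi$ also changes by a bounded factor on each~$Q_j$, and \eqref{poinc} and~\eqref{grad} give
\[
\|\psi z\|_\omega\le C(\max\psi)\|B^*z\|_{L^2(0,t_1)}+C\tau m^{-1}X.
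\]
Now apply Lemma~\ref{L:carl} to~$z_\delta$. As $h\tau^2\le C$, we obtain
\[
\|\psi z\|\le C\bigl(\delta+\delta^{-2}\tau^{-1/2}+\tau m^{-1}\bigr)X+C(\max\psi)\|B^*z\|_{L^2(0,t_1)}.
\]
Choose $\delta$ small, and then $C_0$ and~$R$ large, so that the factor in front of~$X$ is at most~$\frac12$. Thus $\|\psi z\|\le\|\psi f\|+C(\max\psi)\|B^*z\|_{L^2(0,t_1)}$.

We have $\|p(t)\|\le\ex^{R(t-t')}\|p(t')\|$ for $t\ge t'$, and $Rt_1=\epsilon_0\ell\tau/32$. On the middle third of $(0,t_1)$ we have $\chi\ge\epsilon_0\ell\tau/8$. Therefore
\[
\|p(t_1)\|\le\ex^{C\ell\tau}\|B^*p\|_{L^2(0,t_1)}+C\tau^2\exp\bigl(\tau(\max\varphi-\min\varphi-\epsilon_0\ell/16)\bigr)\|p(0)\|.
\]
Fix $\ell$ so that the last exponent is negative, and take $R$ large.
\end{proof}

\begin{lemma}\label{L:ric}
Let Assumptions~\ref{A:coef}--\ref{A:mesh} hold, with $R$ large. The cost~\eqref{cost} is finite and
\begin{equation}\label{Theta}
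\|\Pi_h(t)\|\le\Theta R^{-1},\qquad\|K_h(t)\|\le\Theta R\qquad\text{for all }t\ge0,
\end{equation}
in each of the following cases, with the indicated $\Theta\ge1$.
\begin{enumerate}
\item[(i)] $h\le R^{-1}$ and $|\log\beta|\le\sqrt R$, with $\Theta=\ex^{C\sqrt R}$.
\item[(ii)] $a\ge\varepsilon R$ outside~$\overline\omega$ and $\beta=R^{-2}$, with $\Theta=C$.
\end{enumerate}
In both cases the solutions of $\dot y+L_hy=P_hBK_hy$ satisfy
\begin{equation}\label{decay}
\|y(t)\|\le C\Theta\exp\bigl(-cR\Theta^{-3}(t-t_0)\bigr)\|y(t_0)\|,\qquad t\ge t_0.
\end{equation}
\end{lemma}
\begin{proof}
(i) The bounds~\eqref{coef} are invariant under shifts and reversal of time. So Lemma~\ref{L:obs} applies to the adjoint equation on every interval $(t_0,t_0+t_1)$. By the Hahn--Banach theorem, each $v\in V_h$ can be steered on this interval to a state of norm at most $\frac12\|v\|$, with a control of $L^2$ norm at most $\ex^{C\sqrt R}\|v\|$. Repeating this on successive intervals gives a total cost of at most $\ex^{C\sqrt R}\|v\|^2$.

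(ii) If $C_0^2\ge2C_P$, then \eqref{poinc} yields
\[
\fa(y,y)\ge\|\nabla y\|^2+\varepsilon R\|y\|^2-2R\|y\|_{L^2(\omega)}^2\ge\varepsilon R\|y\|^2-2C_PR|B^*y|^2.
\]
The control $u=-2C_PRB^*y$, which is of the type used in~\cite{AT}, gives $\|y(t)\|\le\ex^{-\varepsilon R(t-t_0)}\|v\|$. Its cost is at most $CR^{-1}\|v\|^2$.

For the optimal trajectory, $\int_{t_0}^\infty\|y\|^2\le\Theta R^{-1}\|y(t_0)\|^2$ and $\frac{\mathrm d}{\mathrm dt}\|y\|^2\le4\Theta R\|y\|^2$. Hence $\|y(t)\|^2\le5\Theta^2\|y(t')\|^2$ for $t\ge t'$. Integration in~$t'$ gives $(t-t_0)\|y(t)\|^2\le5\Theta^3R^{-1}\|y(t_0)\|^2$. The norm is thus halved in time $20\Theta^3/R$, and \eqref{decay} follows.
\end{proof}

\subsection{Meshes which are fine enough}

\begin{theorem}\label{T:fine}
Let Assumptions~\ref{A:coef}--\ref{A:mesh} hold, with $R$ large, and let $J\in\{P_h,I_h\}$. The feedback $u=K_hJy$ is well defined and stabilizes~\eqref{sys} in each of the following cases.
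\begin{enumerate}
\item[(i)] $|\log\beta|\le\sqrt R$ and $h\le\ex^{-C\sqrt R}$.
\item[(ii)] $a\ge\varepsilon R$ outside~$\overline\omega$, $\beta=R^{-2}$, and $h\le cR^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{L:ric} it is enough to prove stability when $\Theta^6Rh^2\le c$. Let $A=R-\Delta$, with Neumann conditions, and let $A_h$ be its Galerkin version. The self-adjoint operators $Z=A^{-1}$ and $Z_h=A_h^{-1}P_h$ satisfy $\|Z-Z_h\|\le Ch^2$. For imaginary~$s$,
\begin{equation}\label{resdiff}
\|(s+A)^{-1}-(s+A_h)^{-1}P_h\|=\|(\Id+sZ_h)^{-1}(Z-Z_h)(\Id+sZ)^{-1}\|\le Ch^2.
\end{equation}
Consider the closed loop with a source $f\in L^2((t_0,\infty),H)$ and zero initial state,
\[
\dot y+Ay=g\coloneqq(R-a)y+BK_hJy+f,\qquad y(t_0)=0.
\]
Let $\dot y_h+A_hy_h=P_hg$ and $y_h(t_0)=0$. Until the end of this paragraph, norms are taken in $L^2((t_0,t),H)$ for a finite~$t$. Plancherel's theorem, \eqref{resdiff}, \eqref{interp}, and $\|Ay\|\le\|g\|$ give
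\[
\|y-y_h\|+\|Jy-y_h\|\le Ch^2\|g\|.
\]
The function $y_h$ solves
\[
\dot y_h+L_hy_h-P_hBK_hy_h=P_h\bigl(f+(R-a)(y-y_h)+BK_h(Jy-y_h)\bigr).
\]
So \eqref{decay} gives $\|y_h\|\le C\Theta^4R^{-1}(\|f\|+\Theta Rh^2\|g\|)$. Consequently
\[
\|g\|\le\|f\|+C\Theta R\bigl(\|y_h\|+h^2\|g\|\bigr)\le C\Theta^5\|f\|+C\Theta^6Rh^2\|g\|.
\]
We absorb the last term and find $\|y\|\le R^{-1}\|g\|\le C\Theta^5R^{-1}\|f\|$, uniformly in $t_0$ and~$t$.

If $y$ now solves the closed loop without source, we apply this bound to $\min\{t-t_0,1\}\,y(t)$. It shows that $\int_{t_0}^\infty\|y(t)\|^2\dd t$ is at most a multiple of $\|y(t_0)\|^2$, uniformly in~$t_0$. By Datko's theorem~\cite{Datko}, an evolution family with this property and with uniform exponential growth is exponentially stable.
\end{proof}

\section{On meshes which are not fine enough}\label{S:fail}
Throughout this section Assumptions~\ref{A:coef}--\ref{A:mesh} hold, $a$ is independent of time, $R$ is large, and $h\le R^{-1}$. All spaces are complexified.

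\begin{definition}
A simplex $T_*$ of the mesh, with barycenter~$x_*$, is \emph{exposed} if
\[
h_{T_*}\ge h/\kappa,\qquad\dist(T_*,\omega\cup\partial\Omega)\ge\rho,\qquad a_*\coloneqq a(x_*)\le-2\varepsilon R.
\]
\end{definition}
The first condition is automatic for quasi-uniform meshes. We fix an exposed simplex. Inserting the node~$x_*$ splits $T_*$ into $d+1$ simplices and produces the space
\[
V_h^+\coloneqq V_h\oplus\operatorname{span}\{w\},
\]
where $w\ge0$ is the hat function of~$x_*$. It is supported in~$T_*$. We also put
\[
\omega_\rho=\{x\in\Omega\mid\dist(x,\omega)<\rho\},\qquad h_\omega=\max\{h_T\mid T\cap\omega_\rho\ne\emptyset\}.
\]
Below, $W$ is either $V_h^+$ or~$V$. The eigenvalues of $L_W$ and~$L_h$, in increasing order and with multiplicity, are denoted by $\lambda_j^W$ and~$\lambda_j^h$. They are set to~$+\infty$ when $j$ exceeds the dimension. By the min-max principle,
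\begin{equation}\label{minmax}
-R\le\lambda_j^W\le\lambda_j^h,\qquad\#\{j\mid\lambda_j^W\le0\}\le CR^{d/2}.
\end{equation}

\subsection{A bound for the distance between zeros and poles}

\begin{lemma}\label{L:cx}
There is $\theta\in(0,1)$, depending only on~$\varepsilon$, with the following property. Let $\Lambda\ge10$, $N\ge1$, $\eta\in(0,\frac12)$, and write $\D_\sigma=\{z\in\mathbb C\mid|z-\Lambda|<\sigma\}$. Let
\[
D(z)=E(z)\prod_{j=1}^n\frac{z-z_j}{z-p_j},\qquad0\le z_j\le p_j\le1,\qquad n\le N,
\]
where $E$ is holomorphic and has no zeros in~$\D_\Lambda$. Assume that
\[
\log|D(z)|\le N\bigl(1+\log^+|\im z|^{-1}\bigr)\ \text{ in }\D_\Lambda\setminus\R,\qquad|D-1|\le\eta\ \text{ in }\D_{\Lambda/2}.
\]
Then
\[
\sum_{j=1}^n\Bigl((p_j-\tfrac\varepsilon2)_+-(z_j-\tfrac\varepsilon2)_+\Bigr)\le CN\Lambda\,\eta^{\theta/\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be the sum of the indicator functions of the intervals $(z_j,p_j)$. Then $0\le\xi\le N$, and we have to bound $\int_{\varepsilon/2}^1\xi$. The product equals $\exp\widehat\xi(z)$, where
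\[
\widehat\xi(z)=\int_0^1\frac{\xi(x)}{z-x}\dd x,\qquad|\widehat\xi(z)|\le CN\bigl(1+\log^+\dist(z,[0,1])^{-1}\bigr).
\]
Write $E=\ex^f$, with the branch for which $g=f+\widehat\xi$ is the principal logarithm of~$D$ in~$\D_{\Lambda/2}$. There $|g|\le2\eta$, and so $|f(\Lambda)|\le CN$.

We have $\re f\le CN(1+\log^+|\im z|^{-1})$. Averaging over discs of radius $\varepsilon/16$ gives $\re f\le CN$ in $\D_{\Lambda-\varepsilon/16}$. By the Borel--Carath\'eodory inequality,
\begin{equation}\label{BC}
|f|\le CN\Lambda\quad\text{in }\D_{\Lambda-\varepsilon/8}.
\end{equation}
In particular, $g$ is holomorphic and bounded by $CN\Lambda$ in~$\D_{\Lambda-2}$. We apply the three circles theorem with radii $\frac\Lambda2<\Lambda-3<\Lambda-2$. Since $\log\frac{\Lambda-2}{\Lambda-3}\big/\log2\ge\frac1\Lambda$, we find
\[
|g|\le CN\Lambda\,\eta^{1/\Lambda}\quad\text{in }\D_{\Lambda-3}\supset\{|z-5|<1\}.
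\]

From here on the geometry is independent of~$\Lambda$. The disc $U=\{|z-10|<10-\varepsilon/8\}$ lies in $\D_{\Lambda-\varepsilon/8}$ and contains the rectangle $\mathcal R=\{\frac\varepsilon4\le\re z\le2,\ |\im z|\le\frac\varepsilon4\}$. In the connected set $U\setminus[0,1]$, the function $g/(N\Lambda)$ is holomorphic, with bounds on compact subsets that depend only on the subset and on~$\varepsilon$. The top, bottom, and right sides of~$\mathcal R$ form such a subset. By the two constants theorem, $|g|\le CN\Lambda\eta^{\theta_0/\Lambda}$ on these three sides, for some $\theta_0=\theta_0(\varepsilon)\in(0,1)$. On the left side, $\widehat\xi$ has at most a logarithmic singularity, so by~\eqref{BC} the integral of~$|g|$ is at most $CN\Lambda$.

For $t\ge0$, the theorems of Cauchy and Fubini give
\[
\ex^{t\varepsilon/2}\int_{\varepsilon/2}^1\xi\le\int_{\varepsilon/4}^1\ex^{tx}\xi(x)\dd x=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal R}\ex^{tz}g(z)\dd z\le CN\Lambda\bigl(\ex^{t\varepsilon/4}+\ex^{2t}\eta^{\theta_0/\Lambda}\bigr).
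\]
The choice $\ex^{2t}=\eta^{-\theta_0/\Lambda}$ proves the lemma with $\theta=\theta_0\varepsilon/8$.
\end{proof}

\subsection{One node moves the unstable spectrum}

\begin{lemma}\label{L:shift}
With $\lambda_*=a_*+\varepsilon R/2$,
\[
\sum_j\Bigl((\lambda_*-\lambda_j^W)_+-(\lambda_*-\lambda_j^h)_+\Bigr)\ge cR^2h^{d+2}.
\]
\end{lemma}
\begin{proof}
\emph{A pointwise bound.} For $f$ in the domain of~$L$, let $v\in V_h$ be its Ritz projection, defined by $(L_h+2R)v=P_h(L+2R)f$. As $R\le a+2R\le3R$, we have $R\|f\|+\|D^2f\|\le C\|(L+2R)f\|$. The Aubin--Nitsche lemma, \eqref{interp}, and $|T_*|\ge ch^d$ give
\begin{equation}\label{ritz}
\|f-v\|\le Ch^2\|D^2f\|,\qquad\|v-I_hf\|_{L^\infty(T_*)}\le Ch^{2-d/2}\|D^2f\|.
\end{equation}
The Sobolev inequality on cubes of side $R^{-1/2}$ gives $\|f\|_{L^\infty}\le CR^{d/4}(\|f\|+R^{-1}\|D^2f\|)$. Every $v\in V_h$ is the Ritz projection of $(L+2R)^{-1}(L_h+2R)v$. Hence
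\begin{equation}\label{sob}
\|v\|_{L^\infty(T_*)}\le CR^{d/4-1}\|(L_h+2R)v\|\qquad\text{for all }v\in V_h.
\end{equation}

\emph{An eigenfunction which is not small on~$T_*$.} Let $\delta>0$ be a small constant. There is a real $F\in C_c^\infty(\R^d)$ with $F(0)=1$ and $\|(\Delta+\varepsilon/4)F\|_{L^2}\le\delta$. To obtain it, take a radial Schwartz function whose Fourier transform has height of order~$1/\sigma$ in a shell of thickness~$\sigma$ around the sphere of radius $\sqrt\varepsilon/2$. The norm in question is then $O(\sqrt\sigma)$, and it remains to cut off at a large radius.

Let $f(x)=F(\sqrt R(x-x_*))$, which is supported in~$\Omega$ for large~$R$. Let $v$ be its Ritz projection, and put $\lambda_0=a_*+\varepsilon R/4$. We have
\[
(L_h-\lambda_0)v=P_h(L-\lambda_0)f+(2R+\lambda_0)P_h(f-v).
\]
Using $|a-a_*|\le R|x-x_*|$ and~\eqref{ritz}, we find, for large~$R$,
\[
\|(L_h-\lambda_0)v\|\le2\delta R^{1-d/4},\qquad v\ge\tfrac34\ \text{ on }T_*,\qquad\|v\|\le C_FR^{-d/4}.
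\]
Write $v=v_1+v_2$, where $v_1$ is the spectral component of~$v$ for~$L_h$ in the interval $\mathcal I=[\lambda_0-\varepsilon R/8,\lambda_0+\varepsilon R/8]$. Outside~$\mathcal I$ we have $|\lambda+2R|\le C|\lambda-\lambda_0|$. So \eqref{sob} gives $|v_2|\le C\delta$ on~$T_*$, with $C$ independent of~$F$. We fix $\delta$ so that $v_1\ge\frac12$ on~$T_*$. Then
\[
\tfrac12\|w\|_{L^1}\le(v_1,w)\le CR^{-d/4}\Bigl(\textstyle\sum_{\lambda_j^h\in\mathcal I}(e_j,w)^2\Bigr)^{1/2},
\]
where the $e_j$ are real orthonormal eigenfunctions of~$L_h$. By~\eqref{minmax} the sum has at most $CR^{d/2}$ terms. Thus one of these eigenfunctions, say~$e$ with eigenvalue $\lambda\in\mathcal I$, satisfies $|(e,w)|\ge c\|w\|_{L^1}$.

\emph{Lowering its Rayleigh quotient.} Put $w'=w-P_hw\in W$. We have $(\nabla e,\nabla w)=0$, because $\nabla e$ is constant on~$T_*$ and $w$ vanishes on~$\partial T_*$. Therefore
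\[
b\coloneqq\fa(e,w')=((a-\lambda)e,w).
\]
Now $|a_*-\lambda|\ge\varepsilon R/8$, while on~$T_*$ we have $|a-a_*|\le Rh\le1$ and, by~\eqref{sob}, $|e|\le CR^{d/4}$. As $d\le3$, this gives
\[
cRh^d\le|b|\le CRh^{d/2}.
\]
By~\eqref{w3} with $\psi=1$ we have $\fa(w',w')-\lambda\|w'\|^2\le C_1h^{d-2}$, for a constant~$C_1$. The function $\widetilde e=e-bC_1^{-1}h^{2-d}w'$ then satisfies
\[
\fa(\widetilde e,\widetilde e)-\lambda\|\widetilde e\|^2\le-b^2C_1^{-1}h^{2-d}\le-cR^2h^{d+2},\qquad1\le\|\widetilde e\|^2\le1+CR^2h^4\le2.
\]
Consider the $e_j$ with $\lambda_j^h<\lambda_*$. They include~$e$. Replacing $e$ by $\widetilde e/\|\widetilde e\|$ gives an orthonormal family $(v_j)$ in~$W$, since $w'$ is orthogonal to~$V_h$. Ky Fan's variational principle, $\sum_j(\lambda_*-\lambda_j^W)_+\ge\sum_j(\lambda_*-\fa(v_j,v_j))$, ends the proof.
\end{proof}

\subsection{The response to the actuators}
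Let $G_W(s)=(s+L_W)^{-1}P_W$ and $G_h(s)=(s+L_h)^{-1}P_h$.

\begin{lemma}\label{L:loc}
Let $C\sqrt R\le k\le h^{-1}$, $\re s\ge k^2/2$, and $|s|\le2k^2$. Then, for $J\in\{P_h,I_h\}$,
\[
\|JG_W(s)B-G_h(s)B\|\le\begin{cases}C\ex^{-ck},&\text{if }W=V_h^+,\\C(\ex^{-ck}+h_\omega),&\text{if }W=V.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $|u|=1$, $y=G_W(s)Bu$, and $y_h=G_h(s)Bu$. The form $\fa_s=\fa+s(\cdot,\cdot)$ is bounded and coercive, with absolute constants, for the norm $\|v\|_k=\|\nabla v\|+k\|v\|$. Put $\psi=\exp(\delta k\dist(\cdot,\omega))$, with $\delta\le\delta_0/2$. We test the equation for~$y_h$ with $P_h(\psi^2y_h)$. By~\eqref{w2},
\[
\bigl(\tfrac12k^2-C\delta^2k^2-3R\bigr)\|\psi y_h\|^2\le3\|\psi y_h\|.
\]
For a small constant~$\delta$ this gives $\|\psi y_h\|\le Ck^{-2}$. If $W=V$, then testing with $\psi^2y$ gives the same bound for~$y$.

Let $W=V_h^+$, and write $v\coloneqq y-y_h=I_hv+\alpha w$. By equivalence of norms on a reference simplex, $\|\alpha w\|\le C\|v\|$, and hence $\|Jv\|\le C\|v\|$. We have $\fa_s(v,I_hv)=0$, $\fa_s(y,w)=(Bu,w)=0$, and $(\nabla y_h,\nabla w)=0$. Therefore
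\[
ck^2\|v\|^2\le|\fa_s(v,v)|=|((s+a)y_h,\alpha w)|\le Ck^2\|y_h\|_{L^2(T_*)}\|v\|.
\]
The claim follows, because $\psi\ge\ex^{\delta k\rho}$ on~$T_*$.

Let $W=V$. Then $\|D^2y\|=\|\Delta y\|\le C$. After even reflection, the interior $H^2$ estimate gives
\[
\|D^2y\|_{L^2(\Omega\setminus\omega_\rho)}\le Ck^2\|y\|_{L^2(\Omega\setminus\omega_{\rho/2})}\le C\ex^{-ck}.
\]
By C\'ea's lemma, \eqref{interp}, and $kh\le1$, we get $\|y-y_h\|_k\le C\|y-I_hy\|_k\le C(h_\omega+\ex^{-ck})$. This bounds both $\|P_hy-y_h\|$ and $\|I_hy-y_h\|$.
\end{proof}

\subsection{Loss of stability}
Put $s_0=-a_*-\varepsilon R$, so that $\varepsilon R\le s_0\le R$. The next lemma contains a scalar factor~$\gamma(s)$, which is different from~$1$ only in section~\ref{sS:1d}.

\begin{lemma}\label{L:key}
There are constants $c_*$ and~$C_*$ with the following property. Let $J\in\{P_h,I_h\}$ and $\Gamma\ge\sqrt R$. Assume that
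\begin{equation}\label{window}
\ex^{-c_*R/\Gamma}\le h\le R^{-1},
\end{equation}
and that
\begin{equation}\label{cases}
\text{either}\quad W=V_h^+,\qquad\text{or}\quad W=V\ \text{ and }\ h_\omega\le\ex^{-5\Gamma}.
\end{equation}
Put $k=C_*\Gamma$ and $\mathcal O=\{s\mid|s-s_0-k^2|<k^2\}$. Let $\gamma$ be holomorphic in~$\mathcal O$, with $|\gamma|\le2$, and let the linear map $K\colon V_h\to\mathbb C^M$ satisfy
\begin{equation}\label{hypK}
\|K\|\le\ex^\Gamma,\qquad\|(s+L_h-\gamma(s)P_hBK)^{-1}\|\le\ex^\Gamma\quad\text{for all }s\in\mathcal O.
\end{equation}
Then $s+L_W-\gamma(s)P_WBKJ$ has a nontrivial kernel for some $s\in\mathcal O$.
\end{lemma}
\begin{proof}
We fix $C_*\ge4$ so large that $k$ satisfies the lower bound in Lemma~\ref{L:loc} and that $\ex^{-ck}\le\ex^{-5\Gamma}$ in that lemma. We set $c_*=\theta/(12C_*^2)$. By~\eqref{window} we have $\Gamma\le c_*R/\log R$. Thus $k\le R\le h^{-1}$, and $\Lambda\coloneqq k^2/R$ lies in $[16,R]$. The substitution $s=s_0+Rz$ maps $\D_\Lambda$ onto~$\mathcal O$.

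Suppose that the kernel is trivial for every $s\in\mathcal O$. Define the $M\times M$ matrices
\[
F_W(s)=\Id-\gamma(s)KJG_W(s)B,\qquad F_h(s)=\Id-\gamma(s)KG_h(s)B,
\]
and the function $D(z)=\det F_W(s)/\det F_h(s)$. We check that Lemma~\ref{L:cx} applies to~$D$.

\emph{Zeros and poles.} Let $s_1\in\mathcal O$, and let $P$ be the orthogonal projection onto $\ker(s_1+L_W)$, of rank $n_1\ge0$. The operator $\widetilde G(s)=(s+L_W+P)^{-1}$ is holomorphic near~$s_1$. For $s\ne s_1$ near~$s_1$ we have, on the domain of~$L_W$,
\[
\widetilde G(s)\bigl(s+L_W-\gamma P_WBKJ\bigr)=\bigl(\Id-\widetilde G(s)P\bigr)\bigl(\Id-\gamma G_W(s)BKJ\bigr).
\]
The left-hand side is an injective finite rank perturbation of the identity, holomorphic near~$s_1$. Its determinant is therefore holomorphic and nonzero there, including at~$s_1$. The determinant of the right-hand side is $\bigl(\frac{s-s_1}{s-s_1+1}\bigr)^{n_1}\det F_W(s)$. So $\det F_W$ has no zeros in~$\mathcal O$, and its poles there are exactly the points $-\lambda_j^W$, with their multiplicities. By~\eqref{hypK} the same holds for $\det F_h$ and the points~$-\lambda_j^h$. Hence $D$ has the required form, with
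\[
p_j=R^{-1}(-\lambda_j^W-s_0),\qquad z_j=R^{-1}(-\lambda_j^h-s_0)_+,
\]
where $j$ runs over the $n$ indices for which $p_j>0$. By~\eqref{minmax}, $0\le z_j\le p_j\le1$ and $n\le CR^{d/2}$.

\emph{Growth.} From $F_h^{-1}=\Id+\gamma K(s+L_h-\gamma P_hBK)^{-1}P_hB$ we get $\|F_h^{-1}\|\le3\ex^{2\Gamma}$. Further, $\|JG_W(s)\|\le C(1+|\im s|^{-1})$. This is clear if $J=P_h$ or $W=V_h^+$, since then $\|J\|\le C$. In the remaining case it follows from $\|I_hy\|\le\|y\|+Ch^2\|\Delta y\|$ and $h^2(|s|+R)\le C$. As $|D|\le(\|F_h^{-1}\|\,\|F_W\|)^M$, $M\le R^3$, and $\Gamma\le R$, the growth hypothesis holds with $N=R^5$.

\emph{Closeness to one.} For $z\in\D_{\Lambda/2}$, Lemma~\ref{L:loc} and~\eqref{cases} give $\|F_h^{-1}(F_W-F_h)\|\le C\ex^{-2\Gamma}$. Hence $|D-1|\le(1+C\ex^{-2\Gamma})^M-1\le\ex^{-\Gamma}\eqqcolon\eta$.

The sum in Lemma~\ref{L:cx} is $R^{-1}$ times the sum in Lemma~\ref{L:shift}. The two lemmas together give
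\[
cRh^{d+2}\le CR^6\ex^{-\theta\Gamma/\Lambda}=CR^6\ex^{-12c_*R/\Gamma}.
\]
Since $d\le3$, $R\le h^{-1}$, and $R$ is large, we conclude that $h^{11}\le\ex^{-12c_*R/\Gamma}$. This contradicts~\eqref{window}.
\end{proof}

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:coef}--\ref{A:mesh} hold, with $a$ independent of time and $R$ large. Let $T_*$ be an exposed simplex, and let $J\in\{P_h,I_h\}$. Let $K\colon V_h\to\R^M$ be any linear feedback such that, for some $\Gamma\ge\sqrt R$,
\[
\|K\|\le\ex^\Gamma\qquad\text{and}\qquad\sup_{t\ge0}\bigl\|\ex^{-t(L_h-P_hBK)}\bigr\|\le\ex^\Gamma.
\]
If \eqref{window} and~\eqref{cases} hold, then system~\eqref{loop} has a nonzero solution $\ex^{st}y_0$ with
\begin{equation}\label{growth}
\re s>|a(x_*)|-\varepsilon R>0.
\end{equation}
\end{theorem}
\begin{proof}
In $\mathcal O$ we have $\re s>s_0\ge1$. The Laplace transform of the semigroup gives~\eqref{hypK} with $\gamma=1$, and Lemma~\ref{L:key} applies.
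\end{proof}

\begin{corollary}\label{C:ric}
Let Assumptions~\ref{A:coef}--\ref{A:mesh} hold, with $a$ independent of time and $R$ large. Let $T_*$ be an exposed simplex, $J\in\{P_h,I_h\}$, $|\log\beta|\le\sqrt R$, and
\[
\ex^{-c\sqrt R}\le h\le R^{-1}.
\]
Then the Riccati feedback $K_h$ exists and is stabilizing on~$V_h$. On~$V_h^+$ the closed loop has a mode satisfying~\eqref{growth}. If moreover $h_\omega\le\ex^{-C\sqrt R}$, then so does equation~\eqref{sys} with $u=K_hJy$.
\end{corollary}
\begin{proof}
Here $K_h$ is independent of time. By Lemma~\ref{L:ric}(i), Theorem~\ref{T:main} applies with $\Gamma=C\sqrt R$.
\end{proof}

Without control, no solution grows at a rate above $-\min a$. So, if $a$ attains its minimum at~$x_*$, the feedback lowers the growth rate by less than~$\varepsilon R$.

\section{Mesh threshold and set of actuators}\label{S:thr}

\subsection{Actuators which do or do not cover the instability}
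Let $\alpha=\alpha(x)$ satisfy $|\alpha|\le1$ and $|\nabla\alpha|\le1$. Consider the equation $\partial_ty-\nu\Delta y+\alpha y=Bu$ with the cost $\int(\|y\|^2+|u|^2)$. After rescaling time and control, this is~\eqref{sys} and~\eqref{cost} with
\[
R=\nu^{-1},\qquad a=R\alpha,\qquad\beta=R^{-2}.
\]
Fix $J\in\{P_h,I_h\}$. Let $h_*(\nu)$ be the supremum of the numbers $\overline h\le1$ such that, for every mesh as in Assumption~\ref{A:mesh} with $h\le\overline h$, the Riccati feedback exists and stabilizes the partial differential equation.

\begin{theorem}\label{T:dich}
Let Assumption~\ref{A:act} hold, and put $\underline\alpha=\inf_{\Omega\setminus\overline\omega}\alpha$, with $\underline\alpha=+\infty$ if $\omega=\Omega$. For small~$\nu$, with constants that may also depend on~$\alpha$,
\begin{align*}
h_*(\nu)&\ge c\sqrt\nu&&\text{if }\ \underline\alpha>0,\\
\ex^{-C/\sqrt\nu}\le h_*(\nu)&\le\ex^{-c/\sqrt\nu}&&\text{if }\ \underline\alpha<0.
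\end{align*}
\end{theorem}
\begin{proof}
Both lower bounds are contained in Theorem~\ref{T:fine}. Let $\underline\alpha<0$, and choose $x_0\in\Omega\setminus\overline\omega$ with $\alpha(x_0)<0$. Set $\varepsilon=|\alpha(x_0)|/3$ and $\rho=\dist(x_0,\omega\cup\partial\Omega)/3$. With $c$ and~$C$ as in Corollary~\ref{C:ric}, let $\overline h=\kappa\ex^{-c\sqrt R}$. By Remark~\ref{R:mesh} there is a mesh for
\[
\fh(x)=\min\bigl\{\overline h,\ \ex^{-C\sqrt R}+\delta_0\dist(x,\omega_\rho)\bigr\}.
\]
It satisfies $h\le\overline h$ and $h_\omega\le\ex^{-C\sqrt R}$. For large~$R$ we have $\fh(x_0)=\overline h\le R^{-1}$, so a simplex containing~$x_0$ has diameter at least $\overline h/\kappa$. This simplex is exposed, and $h\ge\ex^{-c\sqrt R}$. By Corollary~\ref{C:ric} the feedback does not stabilize~\eqref{sys}. Hence $h_*\le\overline h\le\ex^{-c\sqrt R/2}$.
\end{proof}

\subsection{A uniform mesh with one node missing}\label{sS:1d}
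The mesh in the last proof is strongly graded. In dimension one we can show that grading is not needed. We take a constant coefficient and, as in~\cite{Rod}, we evaluate the feedback on nodal values.

\begin{theorem}\label{T:1d}
Let $d=1$, $a\equiv-R$ with $R$ large, and $|\log\beta|\le\sqrt R$, and let Assumption~\ref{A:act} hold. Let $n$ be an integer with
\[
2R\le n\le\ex^{c\sqrt R},
\]
such that the endpoints of all the~$\omega_j$ are among the nodes $x_i=i/n$. Remove one node whose distance to $\omega\cup\{0,1\}$ is at least~$2\rho$, and compute $K_h$ on the resulting mesh. Then \eqref{sys} with $u=K_hI_hy$ has a nonzero solution $\ex^{st}y_0$ with $\re s>(1-2\varepsilon)R$.
\end{theorem}
The condition on the endpoints holds, for example, if $\omega=(0,\frac12)$, $r=1$, and $n$ is a multiple of~$2m$.

\begin{proof}
The mesh is quasi-uniform, with $h=2/n$. Its long interval is exposed, and $W=V_h^+$ is the space of the uniform mesh.

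We first use the gain margin of optimal regulators~\cite{SA}. Let $\re\sigma\ge0$, $\re\gamma\ge\frac12$, and $(\sigma+L_h-\gamma P_hBK_h)v=f$. We take the scalar product with~$\Pi_hv$ and use~\eqref{ric}, with $\dot\Pi_h=0$, to get
\[
2\re\sigma\,(\Pi_hv,v)+\|v\|^2+(2\re\gamma-1)\beta^{-1}|B^*\Pi_hv|^2=2\re(f,\Pi_hv).
\]
Hence $\|v\|\le2\|\Pi_h\|\,\|f\|$. By Lemma~\ref{L:ric}(i), condition~\eqref{hypK} holds with $\Gamma=C\sqrt R$ for every function $\gamma$ with $|\gamma-1|\le\frac12$.

Let $\Psi(\zeta)=\zeta+O(\zeta^2)$ be the holomorphic function defined near~$0$ by
\[
\cosh\sqrt{\Psi(\zeta)}=\frac{6+2\zeta}{6-\zeta}.
\]
For $\sigma\in\mathcal O$ put
\[
\zeta=n^{-2}(\sigma-R),\qquad\gamma(\sigma)=\zeta/\Psi(\zeta),\qquad s=R+n^2\Psi(\zeta).
\]
Quotients at $\zeta=0$ are understood by continuity. Since $|\sigma|\le CR$ and $n\ge2R$, we have $|\zeta|\le C/R$, $|\gamma-1|\le\frac12$, and $|s-\sigma|\le C$. By Lemma~\ref{L:key} there are $\sigma\in\mathcal O$ and $v\in W\setminus\{0\}$ with
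\begin{equation}\label{disc-eig}
(\sigma+L_W)v=\gamma(\sigma)P_Wf,\qquad f\coloneqq BK_hI_hv.
\end{equation}
Here $\re\sigma>(1-\varepsilon)R$, so that $\re s>(1-2\varepsilon)R$.

The function $f$ is constant on each interval $(x_i,x_{i+1})$. On each of them, let $y$ be the solution of $(s-R)y-y''=f$ with the boundary values $v_i=v(x_i)$ and~$v_{i+1}$. It exists because $\Psi=\Psi(\zeta)$ is small. Solving explicitly, we get
\[
-y'(x_i+)=\frac{n\sqrt\Psi}{\sinh\sqrt\Psi}\Bigl(v_i\cosh\sqrt\Psi-v_{i+1}-\frac{\cosh\sqrt\Psi-1}{n^2\Psi}f\Bigr).
\]
When \eqref{disc-eig} is tested with the hat function of~$x_i$, the same interval contributes
\[
n(v_i-v_{i+1})+\frac{\sigma-R}{6n}(2v_i+v_{i+1})-\frac{\gamma f}{2n}=\frac{n(6-\zeta)}6\Bigl(\frac{6+2\zeta}{6-\zeta}v_i-v_{i+1}-\frac{3\gamma}{n^2(6-\zeta)}f\Bigr).
\]
By the definitions of $\Psi$ and~$\gamma$, the two expressions in large parentheses are equal. The factors in front of them are nonzero and independent of~$i$. The mirror identity holds for $y'(x_{i+1}-)$. Thus \eqref{disc-eig} says exactly that $y'$ is continuous at the interior nodes and vanishes at $0$ and~$1$. So $y$ is a nonzero element of the domain of~$L$, and $I_hy=I_hv$. It follows that $(s+L)y=BK_hI_hy$.
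\end{proof}

\section{Further remarks}\label{S:rem}

\subsection{On other designs}
Theorem~\ref{T:main} uses only the gain and the overshoot of the feedback. It therefore applies to other state weights in the cost, such as the modal weights in~\cite{Rod}, and to pole placement. Take a quasi-uniform mesh with $h=R^{-p}$, $p\ge1$, having an exposed simplex. If a linear state feedback is stabilizing on both $V_h$ and~$V_h^+$, then, for $R$ large depending on~$p$, its gain or its overshoot on~$V_h$ exceeds $\exp\bigl(c_*R/(p\log R)\bigr)$. For $V_h$ alone, $\ex^{C\sqrt R}$ is enough.

\subsection{On prescribed decay rates}
Let $a_0(x)$ be a fixed Lipschitz coefficient and let $\omega\ne\Omega$. Suppose that the decay rate $\overline\mu$ is requested by solving~\eqref{ric} for $a=a_0-\overline\mu$, as in~\cite{Rod}. We can take $R=\overline\mu+\|a_0\|_\infty+\|\nabla a_0\|_\infty$. In the situations of Corollary~\ref{C:ric}, the decay rate actually obtained on the larger space is below $a_0(x_*)+\varepsilon R$. For large~$\overline\mu$ this is an arbitrarily small fraction of the requested rate.

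\section{Conclusions}\label{S:concl}

\subsection{Oblique projections and Riccati feedbacks}
With the actuators spread over the domain, as they are for oblique projections, the Riccati feedback can be computed on a mesh of size comparable to~$\sqrt\nu$. This supports the coarse mesh procedure of~\cite{Rod}. The same number of actuators placed in a subcube still stabilizes the equation. However, if part of the unstable region is left uncovered, then a bound on the mesh size guarantees success only when it is exponentially small in~$\nu^{-1/2}$. Running the closed loop on the design mesh does not reveal the failure, since that closed loop is stable throughout the range in Corollary~\ref{C:ric}.

\subsection{Open questions}
For quasi-uniform meshes in dimensions $2$ and~$3$ we have proved failure on a refinement by one node. Whether the feedback then also fails for~\eqref{sys}, or on uniform refinements, is not decided here. We do not know whether the range~\eqref{window} is sharp when $\Gamma$ is much larger than~$\sqrt R$. The borderline case $\underline\alpha=0$ of Theorem~\ref{T:dich}, convection terms, and the temporal mesh for the differential Riccati equation remain to be studied.

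\end{document}
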